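\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FS}[2]{\operatorname{#1}_{\textup{FS}}^{#2}}
\newcommand{\mh}{\textup{MH}}
\DeclareMathOperator{\dist}{dist}

\title{Coin Flips Can Lower Adaptive but Not Oblivious\\ Multi-Head Finite-State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-head finite-state gambler bets on the bits of a sequence while its \emph{trailing heads} reread the past. Cruz, Glashausser, and Lutz (2026) showed that one adaptive trailing head can beat any number of oblivious ones by a dimension gap of $0.3$. We study gamblers that may also flip coins and must succeed almost surely. When head movements are oblivious, coins leave the predimensions unchanged, for every number of heads and every binary sequence. When they are adaptive, coins can have almost the largest possible effect. For every $\varepsilon>0$ there is a binary sequence whose probabilistic two-head finite-state strong predimension is $0$ and whose deterministic adaptive multi-head finite-state dimension exceeds $1-\varepsilon$. The sequence can be chosen so that this lower bound also holds against any given countable family of deterministic gamblers that each have finitely many two-way, unit-speed heads and $n^{1-\Omega(1)}$ bits of memory.
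\end{abstract}

\section{Introduction}

Finite-state dimension, due to Dai, Lathrop, Lutz, and Mayordomo~\cite{DLLM04}, measures how poorly a finite automaton can do at best when it bets on the bits of an infinite sequence. Huang, Li, Lutz, and Lutz~\cite{HLLL25} extended the automaton with \emph{trailing heads}, which move forward through bits that have already been bet on. The resulting predimensions form a strict hierarchy in the number of heads~\cite{HLLL25} and coincide with optimal compression ratios~\cite{Lutz25}. In those papers the heads are \emph{oblivious}: their movements ignore the data. Cruz, Glashausser, Li, and Lutz~\cite{CGLL26} introduced \emph{adaptive} heads, and Cruz, Glashausser, and Lutz~\cite{CGL26} found a binary sequence $S$ with
\begin{equation}\label{eq:cgl}
\FS{aDim}{(2)}(S)<\FS{odim}{\mh}(S)-0.3.
\end{equation}
The left side is the strong predimension for a leading head and one adaptive trailing head, and the right side allows any number of oblivious heads. Their adaptive head wins by moving at an irrational speed, which no oblivious head can do.

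All of these gamblers are deterministic, and~\eqref{eq:cgl} raises two questions about coin flips. A head driven by a biased coin can have an irrational speed without looking at the data. Can coins therefore take the place of adaptivity? Conversely, an adaptive gambler can use a spare head to read unpredictable bits of the sequence and treat them as coins. Can adaptivity therefore take the place of coins?

With one head, randomization is known to be useless in several senses. Extending work of L\'echine, Seiller, and Simonsen~\cite{LSS24}, Bienvenu, Gimbert, and Pulari~\cite{BGP25} proved that a probabilistic finite-state gambler almost surely fails on every normal sequence; see~\cite{BCG26} for expected capital. Cifuentes, Figueira, Bendersky, and Moroni~\cite{CFBM26} showed that probabilistic automata do not improve the finite-state predictability of any binary sequence. At the other end of the scale, a computable probabilistic strategy that is almost surely total can be replaced by its average~\cite{BusMin13}, and the advantage of randomization found by Bienvenu, Delle Rose, and Steifer~\cite{BDS22} relies on strategies that may fail to be total.

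We show that both questions have negative answers. A prefix $\mathrm{p}$ will indicate probabilistic gamblers that succeed with probability 1. The first part of our main theorem states that, for all $h\geq 1$ and all binary sequences $S$,
\begin{equation}\label{eq:same}
\FS{podim}{(h)}(S)=\FS{odim}{(h)}(S)\quad\text{and}\quad\FS{poDim}{(h)}(S)=\FS{oDim}{(h)}(S),
\end{equation}
even with arbitrary real transition probabilities. The second part states that for every $\varepsilon>0$ there is a binary sequence $S$ with
\begin{equation}\label{eq:sep}
\FS{paDim}{(2)}(S)=0\quad\text{and}\quad\FS{adim}{\mh}(S)>1-\varepsilon.
\end{equation}

The separation~\eqref{eq:sep} goes beyond~\eqref{eq:cgl} in three respects. First, the losing side now contains every deterministic \emph{adaptive} gambler, while the winning side still has a single trailing head. Second, the gap is arbitrarily close to its maximum value of 1. Third, the lower bound does not depend on finite memory or on one-way movement. We can choose $S$ to defeat any countable family of deterministic gamblers whose heads move one position per step in either direction and which have $n^{1-\Omega(1)}$ bits of memory after $n$ steps, with no restriction on their computation.

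The sequence in~\eqref{eq:sep} consists of rows, most of which are approximate copies of the preceding row with an unannounced shift. A trailing head can search for the shift by trying the candidates in order. We use Kolmogorov complexity and concentration of measure to place the copying errors so that the deterministic gamblers reach, at a prescribed list of times, exactly the configurations they would have reached on fresh random data. The probabilistic gambler tries the correct shift at a random place, so it usually avoids the errors. For~\eqref{eq:same}, we show that a head with truly random oblivious motion can be replaced by one that keeps returning to a few windows, whose contents are cheap to guess.

Several ingredients have precedents. For language recognition, Yao and Rivest~\cite{YaoRiv78} used cut-and-paste arguments to separate two nondeterministic heads from any number of deterministic heads, and Freivalds~\cite{Frei79} studied the advantages of probabilistic multi-head automata. Separating parts of an input by a random set of time intervals is a technique from the time--space lower bounds of Beame, Jayram, and Saks~\cite{BJS01} and Ajtai~\cite{Ajtai02}; the latter also treats near-duplicates in Hamming distance. Isoperimetry was combined with Kolmogorov complexity in~\cite{BFNV05}. A recognition lower bound needs only one wrong answer, whereas here we must hide a copy of almost the whole past row and bound the gamblers' capital throughout.

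Section~\ref{sec:prelim} collects the information-theoretic tools, and Section~\ref{sec:model} defines the gamblers and dimensions. Section~\ref{sec:seq} describes our sequences. The two bounds in~\eqref{eq:sep} are Theorems~\ref{thm:ub} and~\ref{thm:lb}, proved in Sections~\ref{sec:ub} and~\ref{sec:lb}. Section~\ref{sec:obl} treats oblivious gamblers, and Section~\ref{sec:main} assembles the main theorem (Theorem~\ref{thm:main}) and discusses its limits.

\section{Algorithmic Information Preliminaries}\label{sec:prelim}

We use the notation of~\cite{CGL26}: $[m:n]=\{m,\ldots,n-1\}$ and $S[m:n]=S[m]\cdots S[n-1]$, both empty when $m\geq n$. Logarithms are base 2.

\subsection{Martingales and $s$-Gales}

A \emph{martingale} is a function $d:\{0,1\}^*\to[0,\infty)$ with $2d(w)=d(w0)+d(w1)$ for all $w$. For $s\geq 0$, its \emph{$s$-gale} is $d^{(s)}(w)=2^{(s-1)|w|}d(w)$. The $s$-gale \emph{succeeds} on $S\in\{0,1\}^\omega$ if $d^{(s)}(S[0:n])$ is unbounded, and it \emph{strongly succeeds} if this value tends to infinity.

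\subsection{Kolmogorov Complexity and Hamming Distance}

Let $K(x\mid y)$ be conditional prefix complexity~\cite{LiVit19}. Finite sets and rational distributions are given as explicit lists when they appear in a condition. For every $y$ and $L$, some $x\in\{0,1\}^L$ has $K(x\mid y)\geq L$. If $\nu$ is a rational probability distribution on $\{0,1\}^L$ and $\nu(x)>0$, then Shannon--Fano coding gives
\begin{equation}\label{eq:sf}
K(x\mid\nu)\leq\log\frac{1}{\nu(x)}+O(1).
\end{equation}

Write $\dist(z,\mathcal A)$ for the Hamming distance from a string to a set. The next lemma says that a set with one nearly random member comes close to every nearly random string.

\begin{lemma}\label{lem:near}
Let $L\geq 2$, $\Delta\geq 0$, $y\in\mathcal A\subseteq\{0,1\}^L$, and $z\in\{0,1\}^L$. If $K(y\mid\mathcal A)$ and $K(z\mid\mathcal A)$ are both at least $L-\Delta$, then
\[\dist(z,\mathcal A)=O\big(\sqrt{L(\Delta+\log L)}\big).\]
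\end{lemma}
\begin{proof}
Let $f(u)=\dist(u,\mathcal A)$ and $\mathcal B=\{u:f(u)\geq f(z)\}$. Given $\mathcal A$, we can describe $y$ by its index in $\mathcal A$, and $z$ by the number $f(z)$ and its index in $\mathcal B$. Both sets therefore have uniform measure at least $2^{-\Delta'}$, where $\Delta'=\Delta+O(\log L)$. Changing one bit changes $f$ by at most 1. By McDiarmid's inequality~\cite{McD89}, each of the events $f\leq\E f-t$ and $f\geq\E f+t$ has measure at most $\exp(-2t^2/L)$ for $t\geq 0$. Applied to $\mathcal A$, this gives $\E f\leq\sqrt{L\Delta'}$. Applied to $\mathcal B$, it gives $f(z)-\E f\leq\sqrt{L\Delta'}$.
\end{proof}

\section{Multi-Head Gamblers and Dimensions}\label{sec:model}

\subsection{Deterministic and Probabilistic Finite-State Gamblers}

An \emph{$h$-head finite-state gambler} ($h$-FSG) $G$ has a finite state set $Q$, an initial state, a rational distribution $\beta(q)$ on $\{0,1\}$ for each $q\in Q$, and a transition function
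\[\delta:Q\times\{0,1\}^h\to Q\times\{0,1\}^{h-1}.\]
At time $n$ its state is $q_n$, its leading head is at position $n$, and its trailing heads are at positions $\pi(n)=(\pi_1(n),\ldots,\pi_{h-1}(n))$, where $\pi(0)=0$. In step $n$ it first bets $\beta(q_n)$ on $S[n]$. It then applies $\delta$ to $q_n$ and the bits under its heads, obtaining $q_{n+1}$ and $\pi(n+1)-\pi(n)$. Its capital, which we may take to start at 1, is
\[d_G(S[0:n])=\prod_{i<n}2\beta(q_i)(S[i]).\]

In a \emph{probabilistic $h$-FSG}, each value of $\delta$ is a probability distribution on $Q\times\{0,1\}^{h-1}$, with arbitrary real probabilities, and each step samples from it afresh. For a fixed sequence $S$, the capital is then a random variable. A gambler is \emph{oblivious} if the distribution of its trajectory $(\pi(n))_{n\in\N}$ is the same on all sequences. For deterministic gamblers this is the definition in~\cite{CGL26}. We say \emph{adaptive} when obliviousness is not required.

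\subsection{Predimensions and Dimensions}

The predimension $\FS{adim}{(h)}(S)$ is the infimum of all $s$ such that $d_G^{(s)}$ succeeds on $S$ for some deterministic $h$-FSG $G$. Requiring strong success gives $\FS{aDim}{(h)}(S)$, and requiring obliviousness gives $\FS{odim}{(h)}(S)$ and $\FS{oDim}{(h)}(S)$~\cite{HLLL25,CGLL26}. We define
\[\FS{padim}{(h)}(S),\quad\FS{paDim}{(h)}(S),\quad\FS{podim}{(h)}(S),\quad\FS{poDim}{(h)}(S)\]
in the same way, using probabilistic gamblers that succeed, or strongly succeed, with probability 1. The superscript $\mh$ denotes the infimum over $h$. All of these quantities lie in $[0,1]$.

\subsection{Small-Space Gamblers}

Our lower bound applies to a larger deterministic class. A \emph{small-space gambler} has a fixed number of heads and constants $C,\eta>0$. At time $n$ its leading head is at position $n$. Its \emph{configuration} consists of a memory string of length at most $C(n+1)^{1-\eta}$ and the positions of the trailing heads, which lie in $[0:n+1]$. Its bet is a rational distribution determined by $n$ and the configuration. Its next configuration is determined by $n$, the configuration, and the bits under the heads, and each trailing head moves at most one position in either direction. These rules need not be computable. Every deterministic $h$-FSG is a small-space gambler.

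\section{Constructing the Family of Sequences}\label{sec:seq}

Fix $\ell\geq 5$. Our sequences are built from \emph{cells} of $\ell$ bits. A \emph{data cell} is a 0 followed by $\ell-1$ data bits, and a \emph{marker} is a cell that begins with 1.

Let $k\geq 4$ be a power of two, and let $m\geq k^2$ be large. Let $P$ be the least power of two with $P\geq m^2$, and put
\[N=2^m,\qquad J=\frac{N}{4kP^2},\qquad T_g=4(k+g)J\quad(0\leq g\leq k).\]
For large $m$, $J$ is a power of two greater than 1. An \emph{$(m,k)$-stage} is a string with the following structure.
\begin{itemize}
\item A \emph{block} is $P-1$ data cells followed by a marker. It holds $b=(\ell-1)(P-1)$ data bits.
\item The stage consists of \emph{rows} $0,\ldots,k$. Row $g$ consists of $P$ \emph{segments} of $T_g$ blocks each. We write $(g,p,t)$ for block $t$ of segment $p$ of row $g$, counting from 0.
\end{itemize}
Row $g$ has $\ell N(1+g/k)$ bits, so the first row has length $\ell N$ and the last has length $2\ell N$.

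Each block has an \emph{instruction}. In row 0 it is always \textsc{go}. For $g\geq 1$, the instruction of $(g,p,t)$ is
\[
\begin{cases}
\textsc{flip}&\text{if $1\leq t<J$ and $t$ is a power of two,}\\
\textsc{repeat}&\text{if $1\leq t<J$ and $t$ is not a power of two,}\\
\textsc{test}&\text{if $2J\leq t<6J$ and $t$ is even,}\\
\textsc{slip}&\text{if $2J\leq t<6J$ and $t$ is odd,}\\
\textsc{seek}&\text{if $T_{g-1}\leq t<T_g$,}\\
\textsc{go}&\text{otherwise.}
\end{cases}
\]
A marker uses one bit to say whether it ends a segment and three bits to announce the instruction of the next block; any further bits are 0. The last marker of a stage announces \textsc{go}. Thus everything except the data bits is determined by $\ell$, $m$, and $k$.

For $g\geq 1$, the \emph{body} of row $g$ consists of the blocks $(g,p,t)$ with $2J\leq t<T_{g-1}$. Given a \emph{shift} $e\in[J:2J]$, the \emph{source} of such a block is $(g-1,p,t-e)$, and the block is \emph{faithful} if it has the same data as its source. A stage is \emph{admissible} if
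\begin{enumerate}
\item[(A1)] within each row, the blocks have pairwise distinct data, and
\item[(A2)] each row $g\geq 1$ has a shift for which at most $PJ/k$ body blocks are unfaithful.
\end{enumerate}

A sequence is \emph{$\ell$-admissible} if it consists of an initial row followed by admissible $(m,k_m)$-stages for $m=m_0,m_0+1,\ldots$, where $k_m$ is nondecreasing and unbounded. The initial row has length $\ell 2^{m_0}$ and is all zeros except for a final marker announcing \textsc{go}. Note that row 0 of each stage is exactly as long as the row before it.

\begin{observation}\label{obs:lengths}
In an $\ell$-admissible sequence, stage $m$ ends by position $5k_m\ell 2^m$. The row containing position $n$ has length $o(n)$, and the rows numbered 0 occupy $o(n)$ of the first $n$ positions.
\end{observation}
\begin{proof}
Stage $m$ has length between $(k_m+1)\ell 2^m$ and twice that. Summing the upper bounds gives the first claim. Each row of stage $m$ is at most $4/k_{m-1}$ times as long as stage $m-1$, which gives the other two.
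\end{proof}

\section{Upper Bound on Probabilistic Two-Head Strong Predimension}\label{sec:ub}

We first show that one trailing head and a fair coin suffice to predict almost every bit of an admissible sequence. In each segment the gambler falls behind by a random amount and then tries the shifts in increasing order. The random delay decides which block is used to test the correct shift.

\begin{theorem}\label{thm:ub}
If $S$ is $\ell$-admissible, then $\FS{paDim}{(2)}(S)=0$.
\end{theorem}

For rational $\varepsilon\in(0,1/2)$, we define a probabilistic 2-FSG $G_\varepsilon$. Its trailing head moves in step 0, and afterwards the state always holds the last bit that this head has moved past. We call the position of that bit the \emph{pointer}. The gambler bets $1-\varepsilon$ on the bit at the pointer and $\varepsilon$ on the other value.

The pointer stays at 0 during the initial row. During each later block it either \emph{advances} in every step or \emph{waits} in every step. The gambler starts out \emph{unlocked}, and it decides between advancing and waiting from the block's instruction.
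\begin{itemize}
\item \textsc{go}: Advance.
\item \textsc{flip}: Advance or wait according to a fair coin.
\item \textsc{repeat}: Do the same as in the previous block.
\item \textsc{test}: Advance. If every data bit of the block was predicted correctly, become locked.
\item \textsc{slip}: Advance if locked, and wait otherwise.
\item \textsc{seek}: Become unlocked. Wait if the last cell passed by the pointer is a marker that ends a segment, and advance otherwise.
\end{itemize}
Markers can be recognized by counting modulo $\ell$, so these rules need only finitely many states.

\begin{lemma}\label{lem:sync}
For $g\geq 1$, when the leading head begins segment $p$ of row $g$, the gambler is unlocked and the pointer is at the beginning of segment $p$ of row $g-1$.
\end{lemma}
\begin{proof}
Suppose this holds for one segment. Before block $T_{g-1}$ the pointer waits during fewer than $J+2J$ blocks. At the start of that block it has therefore passed at least one block of its own segment and has between 0 and $3J$ blocks left. The $4J$ \textsc{seek} blocks bring it to the end of its segment, hold it there, and unlock the gambler. This proves the claim for the next segment of the stage.

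It also shows that a stage ends with the pointer at the beginning of the last row, as is the case after the initial row. The next row 0 has the same length as that row and consists of \textsc{go} blocks. So the pointer reaches the beginning of row 0 just as the leading head reaches row 1.
\end{proof}

Fix a row $g\geq 1$ and a shift $e$ as in (A2). Within a segment, the \emph{offset} is the number of blocks in which the pointer has waited so far. Say that the segment is \emph{caught} if the gambler becomes locked with offset $e$.

\begin{lemma}\label{lem:catch}
A segment with $u$ unfaithful body blocks is caught with probability at least $1-2u/J$. These events are independent for different segments.
\end{lemma}
\begin{proof}
Independence follows from Lemma~\ref{lem:sync}. The coin flips in a segment govern runs of $1,2,4,\ldots,J/2$ blocks, so the offset $X$ at block $J$ is uniform on $[0:J]$. For $i\in[0:2J]$, a gambler that is still unlocked at the \textsc{test} block $2J+2i$ has offset $X+i$. It compares this block with block $2J+i-X$ of the earlier segment.

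The offset $e$ is tested when $i=e-X$, which lies in $[0:2J]$. The segment is therefore caught unless this test fails or an earlier test passes. In the first case block $2J+2(e-X)$ is unfaithful, which happens for at most $u$ values of $X$. In the second case a \textsc{test} block has the same data as a block of row $g-1$ other than its source. By (A1), that \textsc{test} block is unfaithful and matches only one block of row $g-1$, so it determines $X$. This accounts for at most $u$ more values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By (A2) and Lemma~\ref{lem:catch}, the expected number of uncaught segments in a row $g\geq 1$ is at most $2P/k$. By Hoeffding's inequality, this number exceeds $3P/k$ with probability at most $\exp(-2P/k^2)\leq\exp(-2m)$. Stage $m$ has at most $\sqrt m$ such rows, so almost surely this happens in only finitely many rows.

In a caught segment the offset is $e$ throughout blocks $6J,\ldots,T_{g-1}-1$. Wrong predictions there occur only in markers and in unfaithful blocks. Hence, almost surely, in all but finitely many rows $g\geq 1$ the fraction of wrong predictions is at most
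\[\frac3k+\frac{10J}{4kJ}+\frac1P+\frac{PJ/k}{4kPJ}\leq\frac6k.\]
By Observation~\ref{obs:lengths}, there are almost surely $o(n)$ wrong predictions in the first $n$ steps. Then
\[\log d_{G_\varepsilon}^{(s)}(S[0:n])\geq\big(s+\log(1-\varepsilon)\big)n-o(n),\]
which tends to infinity when $s>-\log(1-\varepsilon)$. Letting $\varepsilon$ tend to 0 proves the theorem.
\end{proof}

\section{Lower Bound on Deterministic Multi-Head Dimension}\label{sec:lb}

A deterministic gambler can run the same search, but the sequence can be designed with full knowledge of where it will look. We now show that the few errors allowed by (A2) are enough to defeat any small-space strategy.

\begin{theorem}\label{thm:lb}
For every $\ell\geq 5$ and every countable family of small-space gamblers, there is an $\ell$-admissible sequence $S$ such that each $G$ in the family satisfies
\[d_G(S[0:n])\leq 2^{n/\ell+o(n)}.\]
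\end{theorem}

We build $S$ one stage at a time.

\begin{lemma}\label{lem:stage}
Fix $\ell\geq 5$, a power of two $k\geq 4$, and small-space gamblers $G_1,\ldots,G_k$. For all sufficiently large $m$ and every string $x$ with $|x|\leq 5k\ell 2^m$, there is an admissible $(m,k)$-stage $y$ with the following property. On input $xy$, during any row of $y$ of length $L$, each of these gamblers multiplies its capital by at most $2^{(1/\ell+1/k)L}$.
\end{lemma}

The proof occupies Sections~\ref{sec:setup}--\ref{sec:capital}. We start with incompressible data and record how the gamblers behave on it. For each row we choose a shift that their heads rarely line up with. We then turn the row into a near copy of its predecessor, in a bounded number of steps, without changing the recorded behavior.

\subsection{Roots and Records}\label{sec:setup}

Call a quantity \emph{small} if it is $O(N^{1-c})$ for some $c>0$, where $c$ and the implied constant depend only on $\ell$, $k$, and the gamblers. Smallness is preserved by addition, by multiplication with a polynomial in $m$, and by the map $\Delta\mapsto\sqrt{N\Delta}$. The number of times we apply these operations will be bounded independently of $m$ and $x$.

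Let $H$ be the total number of heads of $G_1,\ldots,G_k$, let $\theta=1/(32k^2)$, and let $a$ be the largest power of two with
\begin{equation}\label{eq:a}
a\leq\frac{\theta J}{9H^2}.
\end{equation}
Divide each row into \emph{slices} of $a$ consecutive blocks. A row has at most $8kPJ$ blocks, so it has $O(m^2)$ slices.

Let $Z$ be a string encoding $x$, $\ell$, $k$, $m$, $a$, and the finite tables of the gamblers' rules up to the end of the stage. Choose $R=(R_v)$, with one $b$-bit string for each block $v$ of the stage, such that $K(R\mid Z)\geq|R|$. The strings $R_v$ are pairwise distinct when $m$ is large, since a repetition would save $b-O(m)$ bits.

During the construction each block $v$ has current data $Y_v$ and a \emph{root} $\rho(v)$, which is a block of the stage. Initially $Y_v=R_v$ and $\rho(v)=v$, and each block is rewritten at most once. A \emph{defect} is a bit position of a block $v$ at which $Y_v$ and $R_{\rho(v)}$ differ. The \emph{record} $D$ lists the defects, the number of steps completed, and the transcripts, shifts, and sets of slices chosen below. We maintain three invariants.
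\begin{enumerate}
\item[(I1)] The length of $D$ is small, and $\rho$ is computable from $D$ and $Z$.
\item[(I2)] The map $\rho$ is injective on each row. The root of a rewritten block lies in an earlier row.
\item[(I3)] Within each row, the strings $Y_v$ are pairwise distinct.
\end{enumerate}
Throughout this proof, \emph{computable} means computable by a program of length $O(m)$.

\begin{lemma}\label{lem:indep}
Let $U$ be a list of distinct blocks that is computable from $D$ and $Z$, and let $R_U=(R_v)_{v\in U}$. If $z$ is computable from $D$, $Z$, and the strings $Y_w$ with $\rho(w)\notin U$, then $K(R_U\mid z)\geq b|U|-\Delta$ for a small $\Delta$.
\end{lemma}
\begin{proof}
Given $Z$, the record and the strings $R_v$ with $v\notin U$ determine every $Y_w$ with $\rho(w)\notin U$, and hence they determine $z$. Therefore
\[|R|\leq K(R\mid Z)\leq O(|D|+m)+(|R|-b|U|)+K(R_U\mid z).\qedhere\]
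\end{proof}

\subsection{Choosing the Shift}

We process the rows in order. Suppose the rows before row $g$ are finished, and let $M=PT_g$ be the number of blocks in row $g$. Run the gamblers on $x$ followed by the stage with its current data. Let $\tau_i$ be their joint configuration at the beginning of slice $i$ of row $g$, and let $\tau_{M/a}$ be their configuration at the end of the row. This \emph{transcript} consists of $O(m^2)$ configurations of small length. We add it to $D$.

Let $V_i$ be the set of blocks of the stage, up to the end of slice $i$, that contain a position within distance $a\ell P$ of some head at the beginning of slice $i$. This set is computable from $\tau_i$ and $Z$, it includes slice $i$, and
\begin{equation}\label{eq:V}
|V_i|\leq H(2a+1)\leq 3Ha.
\end{equation}
A slice lasts $a\ell P$ steps. So when the gamblers start slice $i$ in configuration $\tau_i$, their behavior during the slice depends only on $Z$ and the data in $V_i$, whatever that data is.

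If $g=0$, the row is now finished. Otherwise let $W_i=\rho(V_i)$, using the roots as they stand at this moment. Say that a body block $v$ of row $g$ \emph{collides} for a shift $e$ if, for some $i$, we have $v\in V_i$ and the root of the source of $v$ is in $W_i$. Since $\rho$ is injective on row $g-1$, each pair $(i,v)$ with $v\in V_i$ causes a collision for at most $|W_i|\leq 3Ha$ shifts. Averaging over the $J$ shifts and using~\eqref{eq:a}, we find a shift $e$ for which the number of colliding blocks is at most
\[\frac1J\cdot\frac Ma\cdot(3Ha)^2\leq\theta M.\]
Add $e$ to $D$, and let $\sigma(v)$ be the root of the source of $v$. The map $\sigma$ is injective on the body of row $g$, and its values lie in earlier rows.

For each body block $v$, define
\[A(v)=\{i:v\in V_i\}\quad\text{and}\quad B(v)=\{i:\sigma(v)\in W_i\}.\]
A set $C$ of slices \emph{separates} $v$ if $A(v)\subseteq C$ and $B(v)\cap C=\emptyset$.

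\begin{lemma}\label{lem:sets}
There are sets of slices $C_1,\ldots,C_E$, with $E$ depending only on $H$ and $\theta$, such that all but at most $3\theta M$ body blocks are separated by one of them.
\end{lemma}
\begin{proof}
By~\eqref{eq:V} and the injectivity of $\sigma$, we have $\sum_v(|A(v)|+|B(v)|)\leq 6HM$. Let $\kappa=\lceil 6H/\theta\rceil$. At most $\theta M$ blocks have $|A(v)|+|B(v)|>\kappa$, and at most $\theta M$ have $A(v)\cap B(v)\neq\emptyset$. A uniformly random set of slices separates any other body block with probability at least $2^{-\kappa}$. Take $E=\lceil 2^\kappa/\theta\rceil$ independent random sets. Such a block is missed by all of them with probability at most $\exp(-1/\theta)\leq\theta$, so some choice misses at most $\theta M$ such blocks.
\end{proof}

Add these sets to $D$, which takes $O(m^2)$ bits. Let $I_j$ be the set of body blocks for which $C_j$ is the first separating set.

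\subsection{Planting the Copy}

We rewrite $I_1,\ldots,I_E$ in turn, skipping empty sets. While doing so we maintain one more invariant, which holds initially by the definition of the transcript.
\begin{enumerate}
\item[(I4)] With the current data, each slice $i$ of row $g$ takes the gamblers from $\tau_i$ to $\tau_{i+1}$.
\end{enumerate}

\begin{lemma}\label{lem:plant}
Suppose $I_1,\ldots,I_{j-1}$ have been rewritten and \textup{(I1)--(I4)} hold. Then new data can be chosen for $I_j$ so that \textup{(I1)--(I4)} still hold after setting $\rho(v)=\sigma(v)$ for all $v\in I_j$.
\end{lemma}
\begin{proof}
Write $I=I_j$. Let $\mathcal A$ be the set of all $u\in\{0,1\}^{b|I|}$ such that, when $u$ is used as the data of $I$,
\begin{itemize}
\item the blocks of row $g$ have pairwise distinct data, and
\item each slice $i\in C_j$ takes the gamblers from $\tau_i$ to $\tau_{i+1}$.
\end{itemize}
The current data of $I$ is $R_I$, and it belongs to $\mathcal A$ by (I3) and (I4).

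The set $\mathcal A$ is computable from $D$, $Z$, and the data of the blocks $w\notin I$ that lie in row $g$ or in some $V_i$ with $i\in C_j$. We claim that no such $w$ has its root in $I\cup\sigma(I)$.

First let $w\notin I$ be in row $g$. Its root is $w$ or $\sigma(w)$. The block $w$ is not in $\sigma(I)$, because $\sigma$ takes values in earlier rows. For the same reason $\sigma(w)$ is not in $I$, and by injectivity it is not in $\sigma(I)$. Next let $w\in V_i$ be in an earlier row, where $i\in C_j$. Then $\rho(w)$ is in an earlier row, so it is not in $I$. Also $\rho(w)\in W_i$, whereas $\sigma(v)\notin W_i$ for every $v\in I$ because $C_j$ separates $v$. This proves the claim.

We may therefore apply Lemma~\ref{lem:indep} with $z=\mathcal A$, once to the list $I$ and once to the list $(\sigma(v))_{v\in I}$. For a small $\Delta$,
\[K(R_I\mid\mathcal A)\geq b|I|-\Delta\quad\text{and}\quad K\big((R_{\sigma(v)})_{v\in I}\bigm|\mathcal A\big)\geq b|I|-\Delta.\]
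Since $b|I|=O(N)$, Lemma~\ref{lem:near} gives some $u\in\mathcal A$ at small Hamming distance from $(R_{\sigma(v)})_{v\in I}$. Use $u$ as the data of $I$.

The number of new defects is small and each takes $O(m)$ bits to list, so (I1) holds. Invariant (I2) follows from the properties of $\sigma$. Membership in $\mathcal A$ gives (I3), and it gives (I4) for $i\in C_j$. For $i\notin C_j$ we have $V_i\cap I=\emptyset$, so slice $i$ is unaffected.
\end{proof}

After $I_E$ is rewritten, row $g$ is finished, and its data and roots never change again. The whole stage uses Lemma~\ref{lem:plant} at most $kE$ times, a number independent of $m$ and $x$. Let $y$ be the resulting stage. By (I4) and induction on slices, the recorded transcripts are the gamblers' true configurations on $xy$.

The stage $y$ satisfies (A1) by (I3). A rewritten block has the same root as its source, so it is faithful unless one of the two contains a defect. The number of defects is small, and hence at most $\theta M$ for large $m$. Together with Lemma~\ref{lem:sets}, this leaves at most $4\theta M\leq PJ/k$ unfaithful body blocks in a row. Thus $y$ is admissible.

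\subsection{Bounding the Capital}\label{sec:capital}

\begin{lemma}\label{lem:slice}
During any slice of $y$, each of $G_1,\ldots,G_k$ multiplies its capital by at most $2^{a(\ell P-b)+\Delta}$, where $\Delta$ is small.
\end{lemma}
\begin{proof}
Consider slice $i$ of row $g$, and let $U$ list the roots of its $a$ blocks. These roots are distinct by (I2). No block $w\in V_i$ outside the slice has its root in $U$. For $w$ in row $g$, this is again (I2). If $w$ is in an earlier row and $\rho(w)=\rho(v)$ for some $v$ in the slice, then $v$ was rewritten and $\sigma(v)=\rho(w)\in W_i$. This puts $i$ in both $A(v)$ and $B(v)$, which is impossible for a separated block.

Fix one of the gamblers and start it in its configuration from $\tau_i$. For $u\in\{0,1\}^{a\ell P}$, let $\nu(u)$ be the product of its bets on the bits of $u$ when the entire slice is replaced by $u$. Then $\nu$ is a rational probability distribution, computable from $D$, $Z$, and the data of the blocks of $V_i$ outside the slice. Let $y_i$ be the actual slice. The capital is multiplied by $2^{a\ell P}\nu(y_i)$, so we may assume $\nu(y_i)>0$. We can compute $R_U$ from $y_i$, $D$, and $Z$ by correcting the defects. By Lemma~\ref{lem:indep} and~\eqref{eq:sf}, there is a small $\Delta'$ with
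\[ab-\Delta'\leq K(R_U\mid\nu,D,Z)\leq\log\frac1{\nu(y_i)}+O(m).\qedhere\]
\end{proof}

A row of length $L\geq N$ has $O(m^2)$ slices, and $(\ell P-b)/(\ell P)\leq 1/\ell+1/P$. By Lemma~\ref{lem:slice}, the logarithm of the capital grows during the row by at most $(1/\ell+1/P)L$ plus a small quantity. For large $m$ this is at most $(1/\ell+1/k)L$. None of the estimates depended on the contents of $x$, so Lemma~\ref{lem:stage} is proved.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
List the family as $G_1,G_2,\ldots$, with repetitions if necessary. For each power of two $k\geq 4$, let $m(k)\geq k^2$ be a threshold for Lemma~\ref{lem:stage}, chosen to increase with $k$. Put $m_0=m(4)$, and let $k_m$ be the largest such $k$ with $m(k)\leq m$. Starting from the initial row, append the stages supplied by Lemma~\ref{lem:stage}. The length computation in Observation~\ref{obs:lengths} shows that the hypothesis on $|x|$ always holds.

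Each $G_j$ obeys the bound of Lemma~\ref{lem:stage} in all but finitely many rows, and $1/k_m$ tends to 0. Capital at most doubles in a step, so the unfinished row at position $n$ contributes a factor of at most $2^{o(n)}$. The theorem follows.
\end{proof}

\section{Derandomizing Oblivious Gamblers}\label{sec:obl}

The gambler of Section~\ref{sec:ub} uses the data to decide when to stop searching. We now show that coins do not improve the growth rate of capital when the movements cannot depend on the data. Notation in this section is independent of Sections~\ref{sec:seq}--\ref{sec:lb}.

\begin{theorem}\label{thm:obl}
Let $G$ be an oblivious probabilistic $h$-FSG, let $S\in\{0,1\}^\omega$, and let $\varepsilon>0$. With probability 1 there is a deterministic oblivious $h$-FSG $G'$, which may depend on the run, such that for all sufficiently large $n$,
\[d_G(S[0:n])\leq 2^{5\varepsilon n}d_{G'}(S[0:n]).\]
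\end{theorem}

The first lemma bounds the capital by a quantity that depends on the run only through the trajectory. Given $L\geq 1$, the \emph{window} of head $i$ at time $t$ is $S[\pi_i(t):\min\{\pi_i(t)+L,t\}]$. Let $\mathbf w_t$ be the tuple of these windows.

\begin{lemma}\label{lem:windows}
For each $L\geq 1$ there are rational distributions $p(\cdot\mid\mathbf w)$ on $\{0,1\}^L$, indexed by tuples $\mathbf w$ of $h-1$ strings of length at most $L$, with all values at least $2^{-L-2}$, such that almost surely, for all multiples $n$ of $L$,
\begin{equation}\label{eq:windows}
\log d_G(S[0:n])\leq n+\frac nL\log(4|Q|)+\sum_{t<n,\ L\mid t}\log p(S[t:t+L]\mid\mathbf w_t)+O(1).
\end{equation}
The implied constant may depend on the run.
\end{lemma}
\begin{proof}
Let $p_q(u\mid\mathbf w)$ be the expected product of the bets that $G$ places on $u\in\{0,1\}^L$ when it starts in state $q$, its leading head reads $u$, and trailing head $i$ reads from the string $w_iu$. The bet on a bit depends only on earlier bits and on the coins, so $p_q(\cdot\mid\mathbf w)$ is a probability distribution. Choose a rational distribution $p(\cdot\mid\mathbf w)$ with
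\[p(u\mid\mathbf w)\geq\frac14\Big(2^{-L}+\frac1{|Q|}\sum_{q\in Q}p_q(u\mid\mathbf w)\Big)\quad\text{for all }u.\]
Along multiples $n$ of $L$, the ratio of $d_G(S[0:n])$ to $\prod_{t<n,\,L\mid t}2^L\cdot 4|Q|\cdot p(S[t:t+L]\mid\mathbf w_t)$ is then a nonnegative supermartingale with respect to the coins. It is therefore almost surely bounded.
\end{proof}

Almost surely, \eqref{eq:windows} holds for every $L$ at once. It remains to show that, for almost every trajectory, some $L$ and $G'$ make its right side at most $\log d_{G'}(S[0:n])+4\varepsilon n+o(n)$. This is a statement about the distribution of the trajectory. By obliviousness we may generate the trajectory by running $G$ on the all-zero sequence, while still taking windows from $S$.

The states then form a finite Markov chain whose transitions are labeled by movement vectors. Almost surely it enters a closed communicating class. We condition on the history up to the time of entry, for which there are countably many possibilities. Let $\mathcal F_t$ denote the history up to time $t$.

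\begin{lemma}\label{lem:traj}
There are integers $t_0,c\geq 1$ and vectors $v^0,\lambda\in\Z^{h-1}$ with the following properties.
\begin{enumerate}
\item If $\lambda_i=0$, then $|\pi_i(t)-tv^0_i/t_0|\leq c$ for all $t$.
\item If $\lambda_i\neq 0$, then $t-\pi_i(t)\to\infty$ almost surely.
\item Fix $a\in\N$ and $u\in\Z$. Conditioned on $\mathcal F_{t-W}$, the total variation distance between $\pi(t+at_0)$ and $\pi(t)+av^0+u\lambda$ tends to 0 as $W\to\infty$. This is uniform over all histories and all $t$ such that $t-W$ is after the time of entry.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a state $q$ in the class. A \emph{loop} is a nonempty walk of positive probability from $q$ to $q$. It has a length and a displacement vector. Call head $i$ \emph{rigid} if its displacement divided by the length is the same number $\sigma_i$ for all loops. Every walk in the class extends to a loop by adding at most $2|Q|$ steps, so $\pi_i(t)-\sigma_it$ is bounded for a rigid head. A head that is not rigid stands still on some transition in the class, and almost surely that transition occurs infinitely often.

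The differences between displacements of loops of equal length form a subgroup of $\Z^{h-1}$, on which the rigid coordinates vanish. If head $i$ is not rigid, take two loops with different ratios and repeat each until their lengths agree. This gives an element of the subgroup with nonzero $i$th coordinate. A suitable integer combination $\lambda$ of these elements is nonzero in every non-rigid coordinate. Choose loops of a common length $t_0$ with displacements $v^0$ and $v^0+\lambda$. The first two properties follow.

For the third, start the chain at any of the finitely many states of the class. We show that for each loop $\gamma$, with length $t_1$ and displacement $v^1$, the distance between $\pi(t+t_1)$ and $\pi(t)+v^1$ tends to 0 as $t\to\infty$. Applying this to our two loops, with the triangle inequality and the Markov property, gives the third property.

Every loop is a concatenation of \emph{excursions}, which are loops that do not pass through $q$ in between, so we may assume $\gamma$ is an excursion. After the first visit to $q$ the excursions are independent and identically distributed. The claim is immediate if $\gamma$ has probability 1. Otherwise let $X_r$ count the copies of $\gamma$ before the $r$th excursion different from $\gamma$. It is independent of the list of those $r$ excursions and of the later run. Its distribution is negative binomial, hence unimodal with largest atom tending to 0. So the distance between $X_r$ and $X_r+1$ tends to 0 as $r\to\infty$.

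We can thus couple two runs so that, with probability close to 1, they have the same walk to $q$, the same first $r$ excursions different from $\gamma$, and the same continuation, while the second has one extra copy of $\gamma$. Then $\pi'(t+t_1)=\pi(t)+v^1$ for all $t$ after these excursions end. Taking $r$ large and then $t$ large proves the claim.
\end{proof}

Number the heads so that $\lambda_i\neq 0$ exactly when $i\leq f$, where possibly $f=0$. Choose an integer $B\geq\max\{2,h/\varepsilon\}$ and put $M=B^f$. Let $L$ be a multiple of $t_0\prod_{i\leq f}|\lambda_i|$ that is large enough for
\begin{equation}\label{eq:L}
\log(4|Q|)+h\log(2c+1)\leq\varepsilon L,
\end{equation}
and put $v=(L/t_0)v^0$.

By Lemma~\ref{lem:traj}, $\pi(t+jL)$ is distributed almost like $\pi(t)+jv+u\lambda$, and we are free to choose $u$ separately for each $j$. We use this freedom to make the positions repeat. The digit construction below is of the kind used for small arithmetic Kakeya sets; compare~\cite{GreRuz19}.

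\begin{lemma}\label{lem:digits}
There are integers $u(0),\ldots,u(M-1)$ such that, for each $i\leq f$, the $i$th coordinate of $y(j)=jv+u(j)\lambda$ takes at most $M/B$ values as $j$ ranges over $[0:M]$.
\end{lemma}
\begin{proof}
For $i\leq f$, let $\alpha_i=v_i/\lambda_i$, which is an integer. Write $j=\sum_{r=1}^f j_rB^{r-1}$ in base $B$, and set $u(j)=-\sum_{r=1}^f\alpha_rj_rB^{r-1}$. Then
\[y_i(j)=\lambda_i\sum_{r=1}^f(\alpha_i-\alpha_r)j_rB^{r-1},\]
which does not depend on the digit $j_i$.
\end{proof}

For a multiple $t$ of $L$ and $z\in\Z^{h-1}$, define $\varphi_t(z)=-\log p(S[t:t+L]\mid\mathbf w)$, where
\[w_i=\begin{cases}S[z_i:z_i+L]&\text{if }i\leq f,\\ S[z_i:\min\{z_i+L,t\}]&\text{if }i>f,\end{cases}\]
and bits with negative indices are read as 0. Then $0\leq\varphi_t\leq 3L$. By the second part of Lemma~\ref{lem:traj}, almost surely all but finitely many terms of the sum in~\eqref{eq:windows} equal $-\varphi_t(\pi(t))$. Define the \emph{loss} of a gambler on a string to be minus the logarithm of the product of its bets on that string.

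\begin{lemma}\label{lem:mix}
There is a deterministic oblivious $h$-FSG $G'$, all of whose bets are positive, with the following property. For all large multiples $t$ of $ML$ and all $z\in\Z^{h-1}$ with $|z_i-tv_i/L|\leq c$ for $i>f$, the loss $\Lambda_t$ of $G'$ on $S[t:t+ML]$ satisfies
\[\Lambda_t\leq\sum_{j<M}\varphi_{t+jL}(z+y(j))+2\varepsilon ML.\]
\end{lemma}
\begin{proof}
An \emph{expert} consists of an integer $o_i\in[-c,c]$ for each $i>f$, together with an $L$-bit string for each $i\leq f$ and each value of $y_i$. By~\eqref{eq:L} and Lemma~\ref{lem:digits}, the number of experts is at most $(2c+1)^h2^{hLM/B}\leq 2^{2\varepsilon ML}$. At time $t'=t+jL$, an expert bets on the next $L$ bits according to $p(\cdot\mid\mathbf w)$. For $i\leq f$, it takes $w_i$ to be its own string for the value $y_i(j)$. For $i>f$, it takes the window of $S$ at position $t'v_i/L+o_i$, truncated at $t'$. Since $y_i(j)=jv_i$ for $i>f$, for each $z$ as in the statement some expert has loss exactly $\sum_j\varphi_{t+jL}(z+y(j))$.

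At each large multiple of $ML$, the gambler $G'$ divides its capital equally among the experts and lets each manage its share for $ML$ steps. Before the first such time it bets evenly. Its loss exceeds that of any expert by at most $2\varepsilon ML$. Its bets are positive rationals determined by the boundedly many bits that the experts have used since the last division.

It remains to supply the windows for $i>f$. If $v_i=L$, they lie within the last $c$ bits read by the leading head. If $v_i<L$, then $t'v_i/L+c+L\leq t'$ for large $t'$. After a fixed initial phase, head $i$ of $G'$ can therefore be at position $t'v_i/L+c+L$ at every multiple $t'$ of $L$, by moving $v_i$ times in every $L$ steps. The state stores the last $2c+L$ bits it has passed. These movements are oblivious, and finitely many states suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
For multiples $t$ of $ML$, let $\xi_t=\sum_{j<M}\varphi_{t+jL}(\pi(t+jL))$. Choose a multiple $W$ of $ML$ such that the distance in Lemma~\ref{lem:traj} is at most $\varepsilon/3$ for each of the pairs $(a,u)=(jL/t_0,u(j))$. For large $t$, Lemma~\ref{lem:mix} applies to every possible value of $\pi(t)$, so
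\[\E[\xi_t\mid\mathcal F_{t-W}]\geq\E\Big[\sum_{j<M}\varphi_{t+jL}(\pi(t)+y(j))\Bigm|\mathcal F_{t-W}\Big]-\varepsilon ML\geq\Lambda_t-3\varepsilon ML.\]
As $t$ ranges over one residue class modulo $W+ML$, the variables $\xi_t-\E[\xi_t\mid\mathcal F_{t-W}]$ are bounded martingale differences. By Azuma's inequality and the Borel--Cantelli lemma, their sum over all $t<n$ is almost surely $o(n)$. Combining this with~\eqref{eq:windows} and~\eqref{eq:L}, we obtain, for multiples $n$ of $ML$,
\[\log d_G(S[0:n])\leq n-\sum_{t<n,\ ML\mid t}\Lambda_t+4\varepsilon n+o(n)=\log d_{G'}(S[0:n])+4\varepsilon n+o(n).\]
Between consecutive multiples of $ML$, the capital of $G$ rises by at most a bounded factor and that of $G'$ falls by at most a bounded factor. The theorem follows.
\end{proof}

\section{Main Theorem}\label{sec:main}

We can now state the effect of coin flips in both movement models.

\begin{theorem}\label{thm:main}\leavevmode
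\begin{enumerate}
\item For all $h\geq 1$ and $S\in\{0,1\}^\omega$,
\[\FS{podim}{(h)}(S)=\FS{odim}{(h)}(S)\quad\text{and}\quad\FS{poDim}{(h)}(S)=\FS{oDim}{(h)}(S).\]
\item For every $\varepsilon\in(0,1)$ there is a sequence $S\in\{0,1\}^\omega$ such that
\[\FS{paDim}{(2)}(S)=0\quad\text{and}\quad\FS{adim}{\mh}(S)>1-\varepsilon.\]
Given any countable family of small-space gamblers, $S$ can be chosen so that, in addition, none of their $(1-\varepsilon)$-gales succeeds on $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose the $s$-gale of an oblivious probabilistic $h$-FSG succeeds on $S$ with positive probability, and let $\varepsilon>0$. Some successful run satisfies the conclusion of Theorem~\ref{thm:obl}, and the $(s+5\varepsilon)$-gale of the corresponding $G'$ succeeds on $S$. The same holds for strong success. Since deterministic gamblers are a special case of probabilistic ones, the first part follows.

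For the second part, choose $\ell\geq 5$ with $1/\ell<\varepsilon$. Add all deterministic multi-head finite-state gamblers to the given family; there are countably many of them. Let $S$ be the sequence from Theorem~\ref{thm:lb}. For $s<1-1/\ell$, the $s$-gale of every gambler in the family tends to 0 on $S$. Theorem~\ref{thm:ub} gives $\FS{paDim}{(2)}(S)=0$.
\end{proof}

The first part shows that the separation~\eqref{eq:cgl} persists when the oblivious heads are driven by coins and so can have irrational speeds. It also shows that the winning gambler in the second part needs both its trailing head and its adaptivity, because a one-head gambler is oblivious.

The memory bound $n^{1-\Omega(1)}$ cannot be raised to $n$. A deterministic gambler that stores the whole prefix can bet so that its capital equals the expected capital of $G_\varepsilon$, as in the averaging argument of~\cite{BusMin13}. By Fatou's lemma, its $s$-gale strongly succeeds on every $\ell$-admissible sequence when $s>-\log(1-\varepsilon)$.

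We have shown that the supremum of $\FS{adim}{\mh}(S)-\FS{paDim}{(2)}(S)$ is 1, but not that it is attained. In our sequences the first bit of almost every cell is 0, so they are not normal and their deterministic dimension is exactly $1-1/\ell$. The probabilistic gambler relies on this redundancy to recognize markers. We leave open whether a sequence with $\FS{adim}{\mh}(S)=1$ can have $\FS{padim}{\mh}(S)<1$.

\end{document}
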